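\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\eps{\epsilon}
\def\tp{\hat\theta_p}
\def\trt{\hat\theta^{(\mathrm{rtr})}}
\def\tol{\hat\theta^{(\mathrm{ols})}}
\def\tul{\hat\theta^{(\mathrm{uls})}}
\def\tda{\hat\theta^{(\mathrm{damp})}}
\def\tad{\hat\theta^{(\mathrm{auls})}}
\DeclareMathOperator{\tr}{tr}

\title{The exact minimax cost of machine unlearning under squared loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
When samples must be removed from a least squares fit, one may have only the fit, the removed samples, and $n$ of the remaining samples. Xie, Zhang and Li (2026) found the minimax rate of this problem when the dimension $p$ is at most of order $\sqrt N$, where $N$ is the training size, and is much smaller than $n$ and the number of removed samples. We strengthen their theorem in three ways. First, we obtain the rate for $p$ up to a constant fraction of the remaining sample size, for forget sets of any size, and for subsamples smaller than $p$. Second, in the regime of their upper bound, with $p\to\infty$, we determine the sharp constant. Third, for unrestricted covariances and arbitrary forget sets, we determine the asymptotically exact minimax in-sample prediction risk, even when $p$, $n$ and $N$ are proportional. One closed-form estimator without tuning parameters attains both sharp constants. The lower bounds use transformations of the unobserved data that leave the pre-trained estimator exactly unchanged.

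\section{Introduction}
A model is often found, after training, to have used samples that are corrupted, biased or no longer licensed. Machine unlearning tries to undo their effect without training again. The obstacle is not only computational: by the time of the request, most of the other training data may be out of reach.

\citet{xzl} turned this obstacle into a statistical problem. A least squares estimator is trained on $N_r$ remaining and $N_f$ forget samples, whose regression vectors in $\R^p$ are at distance at most $\delta$. The statistician sees this estimator, the forget samples, and $n$ remaining samples. With $N=N_r+N_f$, $\omega_f=N_f/N$ and noise of constant order, their main result is that the minimax $\ell_2$ error is of order
\begin{equation}\label{eq-old}
\sqrt{p/N_r}+\min\{\omega_f\delta,1\}\sqrt{p/n}.
\end{equation}
The lower bound (their Theorems 3.3 and 5.2) assumes $p\le c_0\min\{\sqrt N,n\}$ and $\omega_f\le1/2$. The upper bound (their Theorems 3.1 and 5.1) assumes $p=o(\min\{n,N_f\})$. It is attained by unlearning least squares (ULS) if $\omega_f\delta\le1$, and in general by a variant, ULS+, tuned using $\delta$.

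This paper asks what unlearning costs outside that range of dimensions, and what it costs exactly.

\subsection{Related work}
Much of the theory of unlearning requires the output to be indistinguishable from a retrained model. \citet{guo} certify a Newton step, \citet{zou} study certification in high dimensions, and \citet{regehr} and \citet{kuang} prove minimax results under such requirements. Here, as in \citet{xzl}, no certificate is required and the cost comes from the missing data. \citet{cheng} also study unlearning with partial information. They take the worst case over data sets consistent with the input and prove a lower bound for a ReLU example. To our knowledge, \eqref{eq-old} is the best available result for the sampling model considered here.

The ingredients of our estimator come from randomized least squares. ULS is one step of the Hessian sketch of \citet{pilanci}. For Haar sketches, \citet{lacotte} found the asymptotically best step size and its contraction factor. Our damping factor and the constant $a_1$ below are finite-sample forms of theirs. The constant $a_2$ corresponds to the sketch-and-solve error computed by \citet{dobriban}. \citet{ahfock} compare these two kinds of sketch and consider their weighted average. We do not claim these ideas. What we add on this side is a finite-sample analysis with an estimated weight, and a proof that no function of the available data does asymptotically better.

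Efficiency bounds for combining individual data with summary statistics are known in fixed dimension \citep{hu}. They do not cover growing $p$.

Our first lower bound keeps the idea of \citet{xzl} that a change in the regression vector can be hidden by a rank-two change in the covariance. We implement it by the integration by parts that underlies the van Trees inequality \citep{gill}, and pass from expectations to probabilities as in \citet{ma}. Our second lower bound uses the classical device of a diffuse Gaussian prior; see \citet{mourtada} for its use in least squares.

\subsection{Our contributions}
We propose adaptive unlearning least squares (AULS) and prove three minimax theorems.

Theorem \ref{thm-rate} replaces $p\lesssim\sqrt N$ by $p\le c_0N_r$ and allows every $N_f\ge1$. It also allows every $n\ge0$, except for a window around $n=p$ when the bias exceeds the noise level. The quantity $\omega_f\delta$ in \eqref{eq-old} turns out to be the correct measure of bias only when $N_f\gtrsim p$. In general it must be replaced by $\omega_f\delta\sqrt{1+p/N_f}$.

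Theorem \ref{thm-const} gives the minimax risk up to a factor $1+o(1)$, locally and globally, when $p\to\infty$ and $p=o(\min\{n,N_f\})$.

Theorem \ref{thm-exact} gives the minimax in-sample risk up to a factor $1+o(1)$, for unrestricted covariances and forget sets, whenever $p$, $n-p$ and $N_r-n$ diverge. If $n\ll N_r$, it equals
\begin{equation}\label{eq-intro}
\frac{\sigma^2p}{N_r}+\frac{\sigma^2\tau^2p}{\sigma^2n+\tau^2(n-p)},
\end{equation}
where $\sigma^2$ is the noise variance and $\tau^2$ bounds the expected excess loss of the pre-trained model on the remaining data.

\subsection{Organization and notation}
Section \ref{sec2} states the problem and defines AULS. Section \ref{sec3} contains its risk bounds and the results on the parameter space of \citet{xzl}. Section \ref{sec4} treats unrestricted covariances and compares the methods. Section \ref{sec5} lists open questions. All proofs are in the supplement that follows the references.

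We write $\|\cdot\|$ for the Euclidean or operator norm and $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants $c,C$ may change from line to line. They depend only on the fixed numbers $K$ and $\kappa$ introduced below.

\section{Problem set-up and adaptive unlearning estimate}\label{sec2}
\subsection{Problem statement}
Let $\cD_r=(X_r,y_r)$ and $\cD_f=(X_f,y_f)$ be the remaining and forget data, with $2\le p<N_r$ and $N_f\ge1$. Put $\omega_r=1-\omega_f$.

\begin{condition}[Gaussian remaining data]\label{cond}
The rows of $X_r$ are independent $N(0,\Sigma_r)$ with $\Sigma_r\succ0$, and $y_r=X_r\theta_r+\eps$, where $\eps\sim N(0,\sigma^2I)$ is independent of $X_r$ and $\sigma>0$. The forget set is deterministic or independent of $\cD_r$.
\end{condition}

By exchangeability, the subsample $(\tilde X,\tilde y)$ may be taken to be the first $n$ rows of $\cD_r$. The other $m=N_r-n$ rows $(\check X,\check y)$ are hidden. The same accents mark these two blocks of any vector or matrix. Let $S,\tilde S,\check S,S_f$ be the Gram matrices of $X_r,\tilde X,\check X,X_f$. The pre-trained, retrained and subsample estimators are
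\[
\tp=(S+S_f)^{-1}(X_r^\top y_r+X_f^\top y_f),\qquad \trt=S^{-1}X_r^\top y_r,\qquad \tol=\tilde S^{-1}\tilde X^\top\tilde y .
\]
An unlearning estimator is a measurable function of $O=(\tp,\cD_f,\tilde X,\tilde y)$, and $\inf_{\hat\theta}$ always ranges over these functions. Define
\[
\|v\|_r^2=v^\top Sv/N_r,\qquad \hat\Delta=\trt-\tp,\qquad \hat\tau=\|\hat\Delta\|_r .
\]
Then $\|\theta-\trt\|_r^2$ is the excess average loss of $\theta$ on $\cD_r$. In particular, $\hat\tau^2$ is the excess loss incurred by doing nothing.

\subsection{Rationale for our proposal}
By the normal equations, the observable vector $g=X_f^\top(X_f\tp-y_f)$ equals $S\hat\Delta$. Replacing $S$ by $(N_r/n)\tilde S$ gives the ULS estimator $\tul=\tp+(n/N_r)\tilde S^{-1}g$. This step is too long unless $p\ll n$, because inverting $\tilde S$ inflates both its mean and its variance. To shorten it, put $\nu=n-p$ and
\begin{equation}\label{eq-const}
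\mu=\frac{\nu+m-1}{\nu-1},\quad
\rho=\frac{m\{p(\nu-1)+\nu+1\}}{(\nu+m-1)\nu(\nu-3)},\quad
a_1=\frac{\rho}{1+\rho},\quad a_2=\frac{pm}{N_r(\nu-1)} .
\end{equation}
We show below that the step length $1/\{\mu(1+\rho)\}$ leaves an expected excess loss $a_1\hat\tau^2$. The estimator $\tol$ leaves $a_2\sigma^2$, and the two errors are uncorrelated. Their best weighted average therefore leaves $H(\hat\tau^2)$, where
\begin{equation}\label{eq-H}
H(x)=\Big(\frac1{a_1x}+\frac1{a_2\sigma^2}\Big)^{-1},
\end{equation}
with $H(x)=0$ if $mx=0$. Algorithm \ref{alg} estimates the best weight.

\begin{algorithm}[H]
\textbf{Input}: $\tp$, $\cD_f$, $(\tilde X,\tilde y)$ and $N_r$.\quad \textbf{Output}: $\tad$.

If $\nu<20$, return $\tp$. Otherwise compute
\[
\tda=\tp+\frac{\tilde S^{-1}g}{\mu(1+\rho)},\qquad
\tilde\tau^2=\frac{g^\top\tilde S^{-1}g}{\mu N_r},\qquad
\tilde\sigma^2=\frac{\|\tilde y-\tilde X\tol\|^2}{\nu},
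\]
and return, with $0/0=0$,
\[
\tad=(1-\hat w)\tda+\hat w\,\tol,\qquad \hat w=\frac{a_1\tilde\tau^2}{a_1\tilde\tau^2+a_2\tilde\sigma^2}.
\]
\caption{Adaptive unlearning least squares (AULS)}\label{alg}
\end{algorithm}

Like ULS, the algorithm needs a single factorization of $\tilde S$.

\section{Minimax optimal unlearning with bounded eigenvalues}\label{sec3}
\subsection{Convergence analysis for the proposed method}
The first bound restricts neither $\Sigma_r$ nor the forget set.

\begin{theorem}\label{thm-oracle}
Assume Condition \ref{cond} and $\nu\ge20$. For an absolute constant $C$,
\begin{align*}
\E\|\tad-\trt\|_r^2&\le(1+C\nu^{-1/2})\,H(\E\hat\tau^2),\\
\E\|\tad-\theta_r\|_r^2&\le(1+C\nu^{-1/2})\Big\{\frac{\sigma^2(p+1)}{N_r}+H(\E\hat\tau^2)\Big\}.
\end{align*}
\end{theorem}

The rate of AULS does not depend on Gaussianity or on a correctly specified model.

\begin{theorem}\label{thm-subg}
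Let the remaining samples be i.i.d.\ copies of $(x,y)$, and let $\eps=y-x^\top\theta_r$ satisfy $\E x\eps=0$ and $\E\eps^2=\sigma^2$. Suppose that $(x,\eps/\sigma)$ has sub-Gaussian norm at most $K$ and that $\E xx^\top\succeq I/K$. If $n\ge Cp$, then with probability at least $1-e^{-p}$, simultaneously for all forget sets,
\[
\|\tad-\theta_r\|\lesssim\sigma\sqrt{p/N_r}+\min\{\|\hat\Delta\|,\sigma\}\sqrt{p/n}.
\]
\end{theorem}

Under the conditions of \citet{xzl}, $\|\hat\Delta\|\lesssim\omega_f\delta+\sqrt{p/N_r}$ with high probability. For i.i.d.\ data, AULS thus attains \eqref{eq-old} without knowing $\delta$.

\subsection{Minimax optimality}
Let the forget data follow the model of Condition \ref{cond} with parameters $(\theta_f,\Sigma_f,\sigma^2)$, independently of $\cD_r$. Fix $K>1$ and let
\[
\Theta(\delta)=\{\beta=(\theta_r,\theta_f,\Sigma_r,\Sigma_f):\ \|\theta_r-\theta_f\|\le\delta,\ \ I/K\preceq\Sigma_r,\Sigma_f\preceq KI\}.
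\]
This is the parameter space of \citet{xzl} with the noise variances, which they leave free, held at $\sigma^2$. Lower bounds on $\Theta(\delta)$ therefore hold on their space as well. Put
\[
\bar\tau=\omega_f\delta\sqrt{1+p/N_f}.
\]

\begin{theorem}[Minimax rate]\label{thm-rate}
Fix $\kappa\in(0,1)$ and assume $2\le p\le c_0N_r$ for a small constant $c_0$. Consider the following two cases.
\begin{itemize}
\item[(a)] If $n\ge(1+\kappa)p+20$, let
\[
\psi=\frac{\sigma^2p}{N}+\min\Big\{\bar\tau^2,\ \frac{\sigma^2p}{N_r}+\min\{\bar\tau^2,\sigma^2\}\frac pn\Big\}.
\]
\item[(b)] If $n\le(1-\kappa)p-1$, or if $n<(1+\kappa)p+20$ and $\bar\tau\le\sigma$, let $\psi=\sigma^2p/N+\bar\tau^2$.
\end{itemize}
In both cases,
\[
\inf_{\hat\theta}\sup_{\Theta(\delta)}\P(\|\hat\theta-\theta_r\|^2\ge c\psi)\ge c
\qquad\text{and}\qquad
\inf_{\hat\theta}\sup_{\Theta(\delta)}\E\|\hat\theta-\theta_r\|^2\asymp\psi .
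\]
The maximal risk of AULS is at most $C\psi/\omega_r$, and that of the better of AULS and $\tp$ is at most $C\psi$.
\end{theorem}

For $p\le N_f\le N_r$ and $\sigma=1$, case (a) gives the square of \eqref{eq-old}. That rate therefore persists from $p\asymp\sqrt N$ to $p\asymp N$. Case (b) shows that a subsample smaller than the dimension by a constant factor does not improve the rate at all. AULS is rate optimal in both cases if $\omega_f$ is bounded away from one.

The restriction $p\lesssim\sqrt N$ arises in \citet{xzl} when $\tp$ is approximated by a linear statistic in total variation. We make no approximation. Lemma \ref{lem-info} moves $\theta_r$, $\Sigma_r$ and $\check S$ together along a flow that fixes $O$, and differentiates the exact joint density.

\subsection{The sharp constant}
Let $\theta_p$ be the population version of $\tp$. With $\Sigma_p=\omega_r\Sigma_r+\omega_f\Sigma_f$,
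\[
\theta_r-\theta_p=\omega_f\Sigma_p^{-1}\Sigma_f(\theta_r-\theta_f).
\]
Put $\tau=\tau(\beta)=\|\Sigma_r^{1/2}(\theta_r-\theta_p)\|$, so that $\tau\asymp\omega_f\|\theta_r-\theta_f\|$, and define
\begin{equation}\label{eq-R}
R(\beta)=\tr(\Sigma_r^{-1})\Big\{\frac{\sigma^2}{N_r}+\frac{\sigma^2\tau^2}{\sigma^2+\tau^2}\Big(\frac1n-\frac1{N_r}\Big)\Big\}.
\end{equation}

\begin{theorem}[Sharp constant]\label{thm-const}
Let $p\to\infty$ with $p=o(\min\{n,N_f\})$. The numbers $\sigma$ and $\delta$ may vary.
\begin{itemize}
\item[(i)] Uniformly over $\beta\in\Theta(\infty)$, $\ \E\|\tad-\theta_r\|^2\le(1+o(1))R(\beta)$.
\item[(ii)] Let $\beta_0=(\theta_0,\theta_f,\Sigma_0,\Sigma_f)$ be any sequence in $\Theta(\infty)$, and let $L\to\infty$ arbitrarily slowly. Let $\mathcal U$ consist of the parameters with the same $(\theta_f,\Sigma_f)$ and with $\|\theta_r-\theta_0\|^2\le LR(\beta_0)$ and $\|\Sigma_r^{-1}-\Sigma_0^{-1}\|^2\le Lp/n$. Then
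\[
\inf_{\hat\theta}\sup_{\mathcal U}\E\|\hat\theta-\theta_r\|^2\ge(1-o(1))R(\beta_0).
\]
\item[(iii)] If $\sigma^2p/N_r=o(\delta^2)$, then
\[
\inf_{\hat\theta}\sup_{\Theta(\delta)}\E\|\hat\theta-\theta_r\|^2=(1+o(1))\sup_{\Theta(\delta)}R(\beta).
\]
\end{itemize}
\end{theorem}

If $\omega_f\to0$, the supremum in (iii) is asymptotically \eqref{eq-R} with $\tr(\Sigma_r^{-1})=Kp$ and $\tau^2=K^3\omega_f^2\delta^2$, attained at $\Sigma_r=I/K$ and $\Sigma_f=KI$. Some condition on $\delta$ is needed in (iii), because for $\delta=0$ the pre-trained estimator has risk of order $\sigma^2p/N$.

\section{Exact minimax risk in proportional dimensions}\label{sec4}
\subsection{Minimax optimality for arbitrary covariances and forget sets}
We now drop the eigenvalue bounds and the model for the forget data. A forget set is described only by the damage it has done. For $\tau>0$, let $\mathcal P(\tau)$ consist of all triples $(\theta_r,\Sigma_r,\cD_f)$ such that $\cD_f$ is a deterministic set of $N_f$ points and $\E\hat\tau^2\le\tau^2$ under Condition \ref{cond}. Define
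\[
\mathcal M_{\rm rtr}=\inf_{\hat\theta}\sup_{\mathcal P(\tau)}\E\|\hat\theta-\trt\|_r^2,\qquad
\mathcal M_{\rm est}=\inf_{\hat\theta}\sup_{\mathcal P(\tau)}\E\|\hat\theta-\theta_r\|_r^2 .
\]

\begin{theorem}[Exact minimax risk]\label{thm-exact}
Let $\sigma$, $\tau$ and $N_f\ge1$ vary arbitrarily.
\begin{itemize}
\item[(i)] If $\min\{p,\,n-p,\,N_r-n\}\to\infty$, then
\[
\mathcal M_{\rm rtr}=(1+o(1))H(\tau^2),\qquad
\mathcal M_{\rm est}=(1+o(1))\Big\{\frac{\sigma^2p}{N_r}+H(\tau^2)\Big\},
\]
and AULS attains both.
\item[(ii)] If $\min\{p,N_r-p\}\to\infty$, $n\le p+o(\min\{p,N_r-p\})$ and $\tau=O(\sigma)$, the same formulas hold with $\tau^2$ in place of $H(\tau^2)$, and $\tp$ attains both.
\end{itemize}
\end{theorem}

Part (i) puts no condition on the ratios of $p$, $n$ and $N_r$. The lower bound holds for a single forget point, and for estimators that know $\sigma$ and $\tau$. For $n\ll N_r$ we have $a_1\sim p/n$ and $a_2\sim p/(n-p)$, which gives \eqref{eq-intro}. Together, the two parts locate a threshold at $n=p$ when $\tau=O(\sigma)$. Below it, no method removes any fixed fraction of the damage in the worst case.

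\subsection{Comparison to baseline methods}
Lemma \ref{lem-geom} and the moments in \eqref{eq-mom} give, for $\nu\ge20$,
\[
\E\|\tul-\trt\|_r^2=\{(x-1)^2+x^2\rho\}\,\E\hat\tau^2,\qquad x=n\mu/N_r .
\]
Take $\E\hat\tau^2=\tau^2$ and $p\to\infty$. For $p\ll n<N_r$, this exceeds $H(\tau^2)$ by the factor $1+\tau^2/\sigma^2$ asymptotically. ULS+ is a weighted average of $\tul$ and $\tol$, so in this regime AULS is essentially ULS+ with the best weight estimated from the data.

For $p\asymp n\ll N_r$ the damping matters. The factor in braces is then asymptotically $1-2x+x^3$ with $x=n/(n-p)$. Hence ULS is worse than doing nothing when $n/p<2+\sqrt2$. At $n=2p$ its excess loss is $5\tau^2$, while that of AULS is at most $\tau^2/2$.

\section{Discussion}\label{sec5}
The cost of unlearning combines two costs as in \eqref{eq-H}: that of a damped Newton step and that of refitting on the subsample. Several questions remain open. Theorem \ref{thm-rate} does not cover $n/p\to1$ with $\bar\tau/\sigma\to\infty$. On $\Theta(\delta)$ with $p\asymp n$ we obtain the rate but not the constant, since Theorem \ref{thm-exact} concerns a different class and the in-sample norm. Finally, the sharp constants are proved for Gaussian remaining data and squared loss only.

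\clearpage
\appendix
\begin{center}{\large\bfseries Supplementary Material}\end{center}

\section{Proofs}
\subsection{Preliminaries}
Let $X$ have $k$ independent $N(0,\Sigma)$ rows, with the spectrum of $\Sigma$ in $[1/(2K),2K]$, and let $\eps\sim N(0,\sigma^2I_k)$ be independent of $X$. For $q\le16$, fixed $v$ and an absolute constant $C_0$,
\begin{equation}\label{eq-std}
\begin{aligned}
&\|X^\top X-k\Sigma\|_{L^q}\lesssim\sqrt{kp}+p,&&\|(X^\top X)^{-1}\|_{L^q}\lesssim1/k\quad\text{if }k\ge C_0p,\\
&\|(X^\top X-k\Sigma)v\|_{L^q}\lesssim\sqrt{kp}\,\|v\|,&&\|X^\top\eps\|_{L^q}\lesssim\sigma\sqrt{kp}.
\end{aligned}
\end{equation}
The first line follows from \citet[Theorem 4.6.1]{vershynin} and \citet[Proposition 10.4]{halko}. The second follows by conditioning on $Xv$ and on $\eps$, respectively. We take $c_0\le1/(2C_0)$.

\begin{lemma}\label{lem-pre}
If $p\le c_0N_r$, $\beta\in\Theta(\infty)$ and $\tau=\tau(\beta)$, then
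\[
\|\tp-\theta_p\|_{L^8}\lesssim\sigma\sqrt{\frac pN}+\tau\sqrt{\frac p{N_f}},\qquad
\|\hat\tau-\tau\|_{L^4}\lesssim\sigma\sqrt{\frac p{N_r}}+\tau\sqrt{\frac p{N_f}}+\frac{\tau}{\sqrt{N_r}} .
\]
\end{lemma}
\begin{proof}
Since $N_r\Sigma_r(\theta_r-\theta_p)+N_f\Sigma_f(\theta_f-\theta_p)=0$,
\[
(S+S_f)(\tp-\theta_p)=X_r^\top\eps+X_f^\top\eps_f+(S-N_r\Sigma_r)(\theta_r-\theta_p)+(S_f-N_f\Sigma_f)(\theta_f-\theta_p).
\]
Applying \eqref{eq-std} to the larger of the two samples gives $\|(S+S_f)^{-1}\|_{L^{16}}\lesssim1/N$. Also $\|\theta_r-\theta_p\|\lesssim\tau$ and $\|\theta_f-\theta_p\|\lesssim\tau/\omega_f$. H\"older's inequality and \eqref{eq-std} give the first bound.

For the second, $\|\theta_r-\theta_p\|_r^2\sim\tau^2\chi^2_{N_r}/N_r$, and
\[
\big|\hat\tau-\|\theta_r-\theta_p\|_r\big|\le\|S/N_r\|^{1/2}\big(\|\trt-\theta_r\|+\|\tp-\theta_p\|\big).
\]
Apply H\"older's inequality again, with $\|\trt-\theta_r\|_{L^8}\lesssim\sigma\sqrt{p/N_r}$.
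\end{proof}

The next construction is used for both the upper and the lower bounds. Assume $n\ge p$ and $m\ge1$. Let $W\in\R^{N_r\times(p-1)}$ and $\xi\in\R^{N_r}$ have independent standard normal entries. Decompose $\R^{N_r}$ orthogonally as $\mathrm{col}(W)\oplus\mathcal R_1\oplus\mathcal R_2$, where $\mathcal R_1$ consists of the vectors orthogonal to $\mathrm{col}(W)$ and supported on the first $n$ coordinates. Then $\dim\mathcal R_1=\nu+1$ and $\dim\mathcal R_2=m$. Let $P_W,P_1,P_2$ be the three projections, and set
\[
\bar\xi=(P_1+P_2)\xi,\qquad \Gamma v=W(\tilde W^\top\tilde W)^{-1}\tilde W^\top\tilde v .
\]
Ratios of chi-squared variables below have independent numerator and denominator.

\begin{lemma}\label{lem-geom}
(i) If, given $W$, $\omega$ is uniform on the unit sphere of $\mathcal R_2$, then $\|\Gamma\omega\|^2\sim\chi^2_{p-1}/\chi^2_{\nu+2}$.

(ii) Let $V$ be a uniformly distributed $N_r\times p$ matrix with orthonormal columns, $B=\tilde V^\top\tilde V$, and $u$ a fixed unit vector. Then
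\[
B^{-1}u=(1+F)u+v,\qquad v\perp u,\qquad\|v\|^2=F(1+F)Y,
\]
where $F\sim\chi^2_m/\chi^2_{\nu+1}$ and $Y\sim\chi^2_{p-1}/\chi^2_{\nu+2}$ are independent. Given $(F,Y)$, the direction of $v$ is uniform in $u^\perp$.
\end{lemma}
\begin{proof}
(i) Since $\Gamma P_W=P_W$ and $\Gamma P_1=0$, we have $\Gamma P_2\Gamma^\top=W\{(\tilde W^\top\tilde W)^{-1}-(W^\top W)^{-1}\}W^\top$. Its nonzero eigenvalues are those of $(\tilde W^\top\tilde W)^{-1}\check W^\top\check W$. Hence the quadratic form $\|\Gamma\cdot\|^2$ on $\mathcal R_2$ has the same spectrum as the $m\times m$ matrix $\check W(\tilde W^\top\tilde W)^{-1}\check W^\top$. It follows that $\|\Gamma\omega\|^2$ is distributed as $z^\top(\tilde W^\top\tilde W)^{-1}z$ for an independent $z\sim N(0,I_{p-1})$. This is Hotelling's statistic, which has the stated law.

(ii) The law of $B$ is invariant under orthogonal conjugation. This gives the last claim, and lets us take $u$ to be the first basis vector. Realize $V$ as $(\bar\xi/\|\bar\xi\|,\,W(W^\top W)^{-1/2})$. The vector $B^{-1}u$ is the minimizer of $\|\tilde Va\|^2$ subject to $u^\top a=1$, divided by the minimum value. This is a regression of the first column of $\tilde V$ on the others. The minimum is $\|P_1\xi\|^2/\|\bar\xi\|^2=1/(1+F)$, where $F=\|P_2\xi\|^2/\|P_1\xi\|^2$. The last $p-1$ coordinates of the minimizer have squared norm $\|\Gamma P_2\xi\|^2/\|\bar\xi\|^2=YF/(1+F)$, where $Y=\|\Gamma P_2\xi\|^2/\|P_2\xi\|^2$. Finally, $F$ is independent of $W$ and the direction of $P_2\xi$, and (i) gives the law of $Y$.
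\end{proof}

For $\nu\ge20$ put $Z_1=(1+F)/\mu$. From $\E F=m/(\nu-1)$, $\E F(1+F)=\mu m/(\nu-3)$ and $\E Y=(p-1)/\nu$, we get
\begin{equation}\label{eq-mom}
\E Z_1=1,\qquad \rho_1:=\mathrm{Var}(Z_1)=\frac{2m}{(\nu+m-1)(\nu-3)}\le\frac{3\rho}p,\qquad \frac{\E\|v\|^2}{\mu^2}=\rho-\rho_1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm-oracle}}
If $m=0$, then $\tad=\trt$, so let $m\ge1$. Let $\cG$ be generated by $(S,\trt,\cD_f)$. Then $\tp$ and $d=S^{1/2}\hat\Delta$ are $\cG$-measurable, and $\|d\|^2=N_r\hat\tau^2$. The matrix $V=X_rS^{-1/2}$ is uniformly distributed and independent of $S$. It is independent of $\cG$, because $\trt\mid X_r\sim N(\theta_r,\sigma^2S^{-1})$. Moreover $\tilde S=S^{1/2}BS^{1/2}$. Put
\[
e_0=\trt-\theta_r,\qquad e_1=\tda-\trt,\qquad e_2=\tol-\trt .
\]

\emph{Step 1: the ideal weight.} Apply Lemma \ref{lem-geom} conditionally on $\cG$, with $u=d/\|d\|$ (any unit vector if $d=0$). This gives $\tilde\tau^2=\hat\tau^2Z_1$ and
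\begin{equation}\label{eq-e1}
S^{1/2}e_1=\frac{\|d\|}{1+\rho}\{(Z_1-1-\rho)u+v/\mu\}.
\end{equation}
By \eqref{eq-mom}, $\E[e_1\mid\cG]=-a_1\hat\Delta$ and $\E[\|e_1\|_r^2\mid\cG]=a_1\hat\tau^2$.

Given $X_r$, the vectors $\trt$, $e_2$ and $\tilde y-\tilde X\tol$ are jointly Gaussian and uncorrelated. Thus, given $X_r$ and $\cG$,
\[
e_2\sim N\big(0,\sigma^2(\tilde S^{-1}-S^{-1})\big)\qquad\text{and}\qquad Z_2:=\tilde\sigma^2/\sigma^2\sim\chi^2_\nu/\nu
\]
are independent. The conditional mean of $\|e_2\|_r^2$ is $\sigma^2\tr(B^{-1}-I)/N_r$, and this trace is a sum of $p$ variables distributed as $F$. Hence $\E[\|e_2\|_r^2\mid\cG]=a_2\sigma^2$. With $w=a_1\hat\tau^2/(a_1\hat\tau^2+a_2\sigma^2)$ and $\bar e=(1-w)e_1+we_2$,
\begin{equation}\label{eq-ebar}
\E[\|\bar e\|_r^2\mid\cG]=(1-w)^2a_1\hat\tau^2+w^2a_2\sigma^2=H(\hat\tau^2).
\end{equation}

\emph{Step 2: the estimated weight.} We have $\tad-\trt=\bar e+e_3$ with $e_3=(\hat w-w)(e_2-e_1)$, and $\hat w=wZ_1/\{wZ_1+(1-w)Z_2\}$. With $Z=|Z_1-Z_2|/\min\{Z_1,Z_2\}$, it follows that $|\hat w-w|\le w(1-w)Z$. Therefore
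\[
\|e_3\|_r^2\le2Z^2\{(1-w)^2\|e_1\|_r^2+w^2\|e_2\|_r^2\}.
\]
All moments in this step are conditional on $\cG$. For $\nu\ge20$, the moments of the chi-squared and beta distributions give
\[
\|F\|_{L^4}\lesssim\frac m\nu,\quad
\|F-\E F\|_{L^8}\lesssim\frac{\sqrt m}\nu+\frac m{\nu^{3/2}},\quad
\|Z_2-1\|_{L^8}\lesssim\nu^{-1/2},\quad \|1/Z_j\|_{L^8}\lesssim1 .
\]
So $\|Z_1-1\|_{L^8}^2\lesssim\rho_1\lesssim1/\nu$ and $\|Z\|_{L^4}^2\lesssim1/\nu$. By Cauchy--Schwarz, and since $Y$ is independent of $(F,Z_2)$,
\[
\E Z^2(Z_1-1-\rho)^2\lesssim\frac{\rho_1+\rho^2}\nu,\qquad
\frac{\E Z^2\|v\|^2}{\mu^2}\lesssim\frac{\rho-\rho_1}\nu,\qquad
\E Z^2\tr(B^{-1}-I)\lesssim\frac{pm}{\nu^2}.
\]
Consequently
\begin{equation}\label{eq-e3}
\E[\|e_3\|_r^2\mid\cG]\le C\nu^{-1}H(\hat\tau^2).
\end{equation}
Minkowski's inequality and the concavity of $H$ prove the first claim.

\emph{Step 3: the cross term.} Given $(S,\cD_f)$, the vector $z=S^{1/2}e_0$ is $N(0,\sigma^2I)$, and $d=Qz+d_0$. Here $d_0$ is constant and $Q=I-S^{1/2}(S+S_f)^{-1}S^{1/2}$ satisfies $0\preceq Q\preceq I$. Write $1-w=\varphi(\|d\|^2)$, where $\varphi(x)=1/(1+\lambda x)$ for a constant $\lambda>0$. Then $x|\varphi'(x)|\le1/4$, and Stein's identity gives
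\begin{equation}\label{eq-stein}
\E[\varphi(\|d\|^2)z^\top d]=\sigma^2\,\E[\varphi(\|d\|^2)\tr Q+2\varphi'(\|d\|^2)\,d^\top Qd]\ge-\sigma^2/2 .
\end{equation}
Thus $2\E e_0^\top S\bar e=-2a_1\E[\varphi(\|d\|^2)z^\top d]\le\sigma^2$. This yields $\E\|e_0+\bar e\|_r^2\le\sigma^2(p+1)/N_r+H(\E\hat\tau^2)$, and \eqref{eq-e3} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-subg}}
By \citet[Exercise 4.7.3]{vershynin}, with probability at least $1-e^{-p}$ the empirical second moment matrix of $(x,\eps/\sigma)$ is within $C\sqrt{p/n}$ of its mean on the subsample, and within $C\sqrt{p/N_r}$ on $\cD_r$. This event does not involve $\cD_f$. On it, $\|e_0\|\lesssim\sigma\sqrt{p/N_r}$, which settles the case $m=0$.

For $m\ge1$ and $n\ge Cp$, we have $\mu(1+\rho)=(N_r/n)\{1+O(p/n)\}$ and $a_1\asymp a_2$. Since $g=S\hat\Delta$, on the same event
\[
\|e_1\|\lesssim\|\hat\Delta\|\sqrt{p/n},\qquad\|e_2\|\lesssim\sigma\sqrt{p/n},\qquad\tilde\tau\asymp\|\hat\Delta\|,\qquad\tilde\sigma\asymp\sigma .
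\]
The claim follows from
\[
(1-\hat w)\|\hat\Delta\|+\hat w\sigma\lesssim\frac{\sigma^2\|\hat\Delta\|+\sigma\|\hat\Delta\|^2}{\sigma^2+\|\hat\Delta\|^2}\le2\min\{\|\hat\Delta\|,\sigma\}.
\]
\qed

\subsection{An information inequality for the observed data}
\emph{Priors.} On $\R^p$, or on the symmetric $p\times p$ matrices, consider the density proportional to
\[
\exp(-C_1p\|v\|_F^2/2)\,(1-\|v\|)_+^2 .
\]
Choose the absolute constant $C_1$ so that $\|v\|\le1/2$ has probability at least $1/2$ under the Gaussian factor alone. The density is Lipschitz, and its logarithmic gradient has norm at most $C_1p+2/(1-\|v\|)$. Moreover $\E(1-\|v\|)^{-2}\le8$. By shifting and scaling we obtain priors $\pi_1$ on $\{\|\theta-\theta_0\|\le r_0\}$ and $\pi_2$ on $\{\|\Omega-\Omega_0\|\le\eta\}$ with
\begin{equation}\label{eq-prior}
\E\|\nabla\log\pi_1\|^2\lesssim p^2/r_0^2,\qquad \E\|\nabla\log\pi_2\|^2\lesssim p^2/\eta^2 .
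\end{equation}
We always arrange that the spectrum of $\Omega$ lies in $[1/(2K),2K]$. Projecting an estimator onto the support of $\pi_1$ does not increase its error, so we may assume $\|\hat\theta-\theta\|\le2r_0$. Then
\begin{equation}\label{eq-prob}
\E\|\hat\theta-\theta\|^2\ge cr_0^2\quad\Longrightarrow\quad\P(\|\hat\theta-\theta\|^2\ge cr_0^2/2)\ge c/8 .
\end{equation}

Suppose first that $k$ samples with covariance $\Omega_0^{-1}$ are fully observed and $\theta\sim\pi_1$. Integration by parts gives $\E(\hat\theta-\theta)^\top\Omega_0(X^\top\eps/\sigma^2+\nabla\log\pi_1)=\tr\Omega_0$. Cauchy--Schwarz then gives the van Trees bound
\begin{equation}\label{eq-vt}
\E\|\hat\theta-\theta\|^2\ge\frac{(\tr\Omega_0)^2}{k\tr(\Omega_0)/\sigma^2+Cp^2/r_0^2}.
\end{equation}

Now return to the observation $O$. Let $(\theta_r,\Sigma_r^{-1})=(\theta,\Omega)\sim\pi_1\otimes\pi_2$, with the law of $\cD_f$ held fixed. Write $t=\tp$ and $\Delta=\theta-t$, and define
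\[
\check g=\check X^\top(\check y-\check Xt)=\check S\Delta+\check X^\top\check\eps,\qquad h=\check g/(\check g^\top\Delta).
\]
By the normal equations, $\check g=(\tilde S+S_f)t-\tilde X^\top\tilde y-X_f^\top y_f$ is a function of $O$.

\begin{lemma}\label{lem-info}
Let $m\ge C_0p$ and $0\le\gamma\le\alpha\le1$. Let $\cE$ be the event that $\check g^\top\Delta\ne0$ and $h$ lies in a given Borel subset of the centered ball of radius $\bar h$. Let $U$ be a bounded $p\times p$ matrix function of $O$ with $U\check g=0$. Then every estimator satisfies
\[
\E[1_\cE\tr U]\le\|\hat\theta-\theta\|_{L^2}\,\|1_\cE U(s_1+s_2)\|_{L^2},
\]
where
\[
s_1=\frac{\tilde X^\top\tilde\eps+(1-\alpha)\check X^\top\check\eps}{\sigma^2}
+\{(\alpha-\gamma)(\check S-m\Sigma_r)-\gamma(\tilde S-n\Sigma_r)\}\Omega h
\]
and $s_2$ is a random vector with $\E[1_\cE\|s_2\|^2]\lesssim p^2/r_0^2+\gamma^2\bar h^2p^2/\eta^2+\alpha^2\bar h^2$.
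\end{lemma}
\begin{proof}
\emph{The density.} Given the parameters, $\check S$ is Wishart, and $\check X^\top\check y\mid\check S\sim N(\check S\theta,\sigma^2\check S)$. Put $A=\tilde S+S_f$. The change of variables from $\check X^\top\check y$ to $t$ is affine, with Jacobian $\det(\check S+A)$. Up to a constant, the joint density of $(\theta,\Omega,\check S,O)$, with respect to Lebesgue measure times the law of $\cD_f$, is therefore
\begin{multline*}
f=\pi_1(\theta)\pi_2(\Omega)(\det\Omega)^{N_r/2}(\det\check S)^{(m-p-2)/2}\det(\check S+A)\\
\times\exp\Big\{-\frac{\tr\Omega(\tilde S+\check S)}2-\frac{\|\tilde y-\tilde X\theta\|^2+\check g^\top\check S^{-1}\check g-2\check g^\top\Delta+\Delta^\top\check S\Delta}{2\sigma^2}\Big\}.
\end{multline*}

\emph{The flow.} Fix $O$ and a vector $u\perp\check g$. On $\cE$ put $T_s=I+suh^\top$. Since $h^\top u=0$ and $h^\top\Delta=1$,
\[
T_sT_{s'}=T_{s+s'},\qquad\det T_s=1,\qquad T_s^\top\check g=\check g,\qquad T_s\Delta=\Delta+su .
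\]
Define
\[
\Phi_s(\theta,\Omega,\check S)=\big(\theta+su,\ T_{\gamma s}\Omega T_{\gamma s}^\top,\ T_{-\alpha s}^\top\check ST_{-\alpha s}\big).
\]
This map leaves $\check g^\top\Delta$ unchanged, hence also $h$ and $\cE$, so the $\Phi_s$ form a group. They preserve Lebesgue measure, because $\theta$ is translated and, for fixed $\theta$, the two matrices undergo congruences of determinant one.

Along the flow, $\det\Omega$, $\det\check S$ and $\check g^\top\check S^{-1}\check g$ are constant. The term $\Delta^\top\check S\Delta$ becomes $\{\Delta+(1-\alpha)su\}^\top\check S\{\Delta+(1-\alpha)su\}$, and $\tr(\Omega\check S)$ becomes $\tr(T_{(\gamma-\alpha)s}\Omega T_{(\gamma-\alpha)s}^\top\check S)$. So the derivative of $\log f\circ\Phi_s$ at $s=0$ is
\[
u^\top\Big\{\frac{\tilde X^\top\tilde\eps-(1-\alpha)\check S\Delta}{\sigma^2}+(\alpha-\gamma)\check S\Omega h-\gamma\tilde S\Omega h+s_2\Big\},
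\]
where
\[
s_2=\nabla\log\pi_1+2\gamma(\nabla\log\pi_2)\Omega h-2\alpha\check S(\check S+A)^{-1}h .
\]
Since $u^\top\check g=u^\top h=0$, this derivative equals $u^\top(s_1+s_2)$. The bound on $s_2$ follows from \eqref{eq-prior}, \eqref{eq-std} and $\|\check S(\check S+A)^{-1}\|\le\|\check S\|\|\check S^{-1}\|$.

\emph{Integration by parts.} Let $u^\top$ be the $j$th row of $U$ and $\chi=\hat\theta_j-\theta_j$. Then $\chi\circ\Phi_{-s}=\chi+su_j$. As $f$ is locally Lipschitz, it is absolutely continuous along orbits. Integrating over all variables, including $O$, and using measure preservation twice,
\[
s\int_\cE u_jf=\int_\cE\chi\,(f\circ\Phi_s-f)=\int_0^s\!\!\int_\cE(\chi+s'u_j)\,u^\top(s_1+s_2)f\,ds'.
\]
Fubini's theorem applies because $\chi$ and $u$ are bounded and $1_\cE(s_1+s_2)$ is integrable. Divide by $s$, let $s\to0$, and sum over $j$. This gives
\[
\E[1_\cE\tr U]=\E[1_\cE(\hat\theta-\theta)^\top U(s_1+s_2)],
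\]
and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-rate}}
\emph{Part 1: upper bounds.} Lemma \ref{lem-pre} gives
\[
\E\|\tp-\theta_r\|^2\lesssim\sigma^2p/N+\bar\tau^2,\qquad\|\hat\tau\|_{L^4}^2\lesssim\sigma^2p/N_r+\bar\tau^2 .
\]
Let $\nu\ge20$. By \eqref{eq-ebar}, \eqref{eq-e3} and $\|v\|^2\le N_r\|S^{-1}\|\|v\|_r^2$,
\[
\E\|\tad-\trt\|^2\lesssim\E[N_r\|S^{-1}\|H(\hat\tau^2)]\lesssim\min\{a_1(\sigma^2p/N_r+\bar\tau^2),\,a_2\sigma^2\}.
\]
In case (a), $a_1,a_2\lesssim p/n$, so AULS has risk at most $C(\sigma^2p/N_r+\min\{\bar\tau^2,\sigma^2\}p/n)$. In case (b), its risk is at most $C(\sigma^2p/N_r+\bar\tau^2)$, by $a_1\le1$ or because it returns $\tp$. Together with the bound for $\tp$ and $\sigma^2p/N_r\le\psi/\omega_r$, this proves all the upper bounds.

\emph{Part 2: reduction of the lower bound.} Put $\psi_0=\sigma^2p/N$ and $\psi_1=\min\{\bar\tau^2,\sigma^2p/N_r\}$. With $p/0=\infty$, put
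\[
\psi_2=\begin{cases}\bar\tau^2,&n\le(1-\kappa)p-1,\\ \min\{\bar\tau^2,\ \bar\tau^2p/n,\ \sigma^2p/n\},&\text{otherwise.}\end{cases}
\]
Then $\psi\lesssim\max_j\psi_j$; in case (b), use $n\le12p$. It suffices to prove the probability bound for each $\psi_j$.

For $\psi_0$, take $\theta_f=\theta_r$ and identity covariances, and reveal all $N$ samples. Apply \eqref{eq-vt} and \eqref{eq-prob} with $r_0^2=\psi_0$.

For the other two we may assume $\delta>0$. Take $\theta_f=0$, $\Sigma_f=\Omega_0=I$, $\|\theta_0\|=\delta/2$ and $r_0^2=\psi_j/16$. Since $\bar\tau\le\delta$, we have $\delta/4\le\|\theta\|\le\delta$ under $\pi_1$. For $\psi_1$, reveal $\cD_r$ and apply \eqref{eq-vt} and \eqref{eq-prob} with $k=N_r$.

Let $C_2$ be a large constant. If $m<N_r/2$ or $\bar\tau^2\le C_2\sigma^2p/N_r$, then $\psi_2\lesssim\psi_1$. It remains to treat $\psi_2$ when
\begin{equation}\label{eq-hard}
m\ge N_r/2\qquad\text{and}\qquad\bar\tau^2>C_2\sigma^2p/N_r .
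\end{equation}

\emph{Part 3: the unlearning cost.} Take $\eta=\min\{1/2,1-1/K\}$, so that the prior is supported on $\Theta(\delta)$. We have
\[
\Delta=(S+S_f)^{-1}(S_f\theta-X_r^\top\eps-X_f^\top\eps_f),\qquad \|S_f\theta\|^2=\|\theta\|^2Q_1(Q_1+Q_2),
\]
where $Q_1\sim\chi^2_{N_f}$ and $Q_2\sim\chi^2_{p-1}$ are independent. By this representation, \eqref{eq-std} and Markov's inequality, the following hold together with probability at least $1/2$, with constants not depending on $C_2$:
\begin{gather*}
\|S_f\theta\|\ge cN\bar\tau,\qquad cNI\preceq S+S_f\preceq CNI,\qquad\|X_r^\top\eps+X_f^\top\eps_f\|\le C\sigma\sqrt{Np},\\
cmI\preceq\check S\preceq CmI,\qquad\|\check X^\top\check\eps\|\le C\sigma\sqrt{mp}.
\end{gather*}
For $C_2$ large, \eqref{eq-hard} then gives $\|\Delta\|\gtrsim\bar\tau$, $\check g^\top\Delta\gtrsim m\|\Delta\|^2$ and $\|\check g\|\lesssim m\|\Delta\|$. Hence $\cE=\{\|h\|\le C/\bar\tau\}$ has probability at least $1/2$.

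Apply Lemma \ref{lem-info} with $\alpha=\gamma=1$. If $n>(1-\kappa)p-1$, let $U$ be the projection onto $\check g^\perp$. Then $\tr U\ge p/2$, and by \eqref{eq-std},
\[
\E[1_\cE\|U(s_1+s_2)\|^2]\lesssim\frac{np}{\sigma^2}+\frac{p(n+p)}{\bar\tau^2}+\frac{p^2}{r_0^2}\lesssim\frac{p^2}{\psi_2}.
\]
If $n\le(1-\kappa)p-1$, let $U$ be the projection onto $\check g^\perp\cap\ker\tilde X$. Then $\tr U\ge\kappa p$ and $U\tilde X^\top\tilde\eps=0$. The term $np/\sigma^2$ disappears, and the same final bound holds. In both cases $\E\|\hat\theta-\theta\|^2\gtrsim\psi_2$, and \eqref{eq-prob} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-const}}
\emph{Part (i).} We have $\E\|e_0\|^2=\sigma^2\tr(\Sigma_r^{-1})/(N_r-p-1)$, which settles $m=0$. For $m\ge1$, each of $a_1,a_2,\rho$ equals $(1+o(1))pm/(nN_r)=o(1)$. Hence
\[
R(\beta)=(1+o(1))\{\E\|e_0\|^2+p^{-1}\tr(\Sigma_r^{-1})H(\tau^2)\}.
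\]
Put $\Lambda_1=N_r\|S^{-1}\|$ and $\Lambda_2=N_r\tr(S^{-1})/(p-1)+(3/p+\rho)\Lambda_1$. By \eqref{eq-e1}, \eqref{eq-mom} and the symmetry of $v$, $\E[\|e_1\|^2\mid\cG]\le\Lambda_2a_1\hat\tau^2$. Also $\E[\|e_2\|^2\mid\cG]=\sigma^2(\mu-1)\tr S^{-1}\le\Lambda_2a_2\sigma^2$. With \eqref{eq-ebar} and \eqref{eq-e3}, we get
\[
\E[\|\bar e\|^2\mid\cG]\le\Lambda_2H(\hat\tau^2),\qquad
\|\E[\bar e\mid\cG]\|^2+\E[\|e_3\|^2\mid\cG]\le(a_1+C/\nu)\Lambda_1H(\hat\tau^2).
\]

For $j=1,2$, $\E\Lambda_j\asymp\|\Lambda_j\|_{L^2}\asymp1$. Lemma \ref{lem-pre} therefore gives
\[
(\E\Lambda_j\hat\tau^2/\E\Lambda_j)^{1/2}\le(1+o(1))\tau+C\sigma\sqrt{p/N_r}.
\]
The function $H$ is increasing, concave and $a_1$-Lipschitz, with $H(0)=0$. Thus $H((x+y)^2)\le(1+\sqrt{a_1})H(x^2)+2\sqrt{a_1}\,y^2$. Jensen's inequality, under the law tilted by $\Lambda_j$, yields
\[
\E[\Lambda_jH(\hat\tau^2)]\le(1+o(1))\,\E\Lambda_j\cdot H(\tau^2)+o(\sigma^2p/N_r).
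\]
Finally, $\E\Lambda_2=(1+o(1))\tr(\Sigma_r^{-1})/p$. So $\E\|e_0\|^2+\E\|\bar e\|^2\le(1+o(1))R(\beta)$, while $\E e_0^\top\bar e$ and $\E\|e_3\|^2$ are $o(R(\beta))$. All bounds are uniform in $\beta$, and $\tad-\theta_r=e_0+\bar e+e_3$.

\emph{Part (ii).} Write $R=R(\beta_0)$, $\tau=\tau(\beta_0)$ and $\Omega_0=\Sigma_0^{-1}$, and let $\Delta_0$ be $\theta_r-\theta_p$ at $\beta_0$. Shrinking $\mathcal U$, we may assume $L^4\le n/p$. Take $r_0^2=LR$ and $\eta^2=Lp/n=o(1)$. With $m_*=m\tau^2/(\sigma^2+\tau^2)$,
\[
R=\tr(\Omega_0)\frac{\sigma^2}{N_r}\Big(1+\frac{m_*}n\Big).
\]
Along any subsequence with $m_*\le n/L$, the claim follows from \eqref{eq-vt} with $k=N_r$.

Suppose now that $m_*>n/L$. Then $m\ge m_*\ge L^3p$. Since $\sigma^2m_*\le m\tau^2$,
\[
\sigma^2p/m\le\tau^2p/m_*=o(\tau^2),\qquad r_0^2\lesssim L^2\tau^2p/n=o(\tau^2).
\]
On the support of the prior, $\theta_r-\theta_p=\Delta_0+O(r_0+\eta\tau)$. Lemma \ref{lem-pre} (with $2K$ for $K$) and \eqref{eq-std} give, in Euclidean norm,
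\[
\Delta=\Delta_0+o_P(\tau),\qquad\check g/m=\Sigma_0\Delta_0+o_P(\tau).
\]
So for some $\iota\to0$, the event $\cE=\{\|h-\Sigma_0\Delta_0/\tau^2\|\le\iota/\tau\}$ has probability tending to one.

Choose $(1-\alpha,\alpha-\gamma,\gamma)$ to be the probability vector proportional to $(\sigma^2/m,\tau^2/m,\tau^2/n)$. Then
\[
J:=\frac{n+(1-\alpha)^2m}{\sigma^2}+\frac{(\alpha-\gamma)^2m+\gamma^2n}{\tau^2}
=\frac n{\sigma^2}+\Big(\frac{\sigma^2+\tau^2}m+\frac{\tau^2}n\Big)^{-1}=\frac{\tr\Omega_0}R .
\]
Let $s_0$ be $s_1$ with $\Omega h$ replaced by the constant $\Delta_0/\tau^2$. For $x\sim N(0,\Sigma)$, the covariance of $xx^\top\Delta_0$ is $(\Delta_0^\top\Sigma\Delta_0)\Sigma+\Sigma\Delta_0\Delta_0^\top\Sigma$. Since $p\to\infty$ and $\eta\to0$, this gives
\[
\E\|\Omega_0s_0\|^2=(1+o(1))J\tr\Omega_0\asymp pJ .
\]
On $\cE$ we have $\|\Omega h-\Delta_0/\tau^2\|=o(1/\tau)$. The operator norm bound in \eqref{eq-std} then gives $\E[1_\cE\|s_1-s_0\|^2]=o(pJ)$. Moreover,
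\[
\E[1_\cE\|s_2\|^2]\lesssim\frac{p^2}{LR}+\frac{\gamma^2np}{L\tau^2}+\frac{\alpha^2}{\tau^2}\lesssim\frac{pJ}L+J=o(pJ).
\]
Apply Lemma \ref{lem-info} with $U=P\Omega_0$, where $P$ is the projection onto $(\Omega_0\check g)^\perp$. Then $\tr U\ge\tr\Omega_0-K$ and $\|Uv\|\le\|\Omega_0v\|$ for all $v$. The Bayes risk is therefore at least $(1-o(1))(\tr\Omega_0)^2/(J\tr\Omega_0)=(1-o(1))R$.

\emph{Part (iii).} The upper bound follows from (i). Let $\beta^*$ maximize $R$ over $\Theta(\delta)$ up to a factor $1+o(1)$. Keep its forget parameters, and put
\[
\theta_0=(1-s)\theta_r^*+s\theta_f^*,\qquad\Omega_0=(1-s)(\Sigma_r^*)^{-1}+sI .
\]
Then $R(\beta_0)=(1+O(s))R(\beta^*)$, and $R(\beta_0)\lesssim\sigma^2p/N_r+\delta^2p/n=o(\delta^2)$. We can therefore choose $s\to0$ and $L\to\infty$ with $LR(\beta_0)\le s^2\delta^2$ and $Lp/n\le s^2(1-1/K)^2$. Then $\mathcal U\subset\Theta(\delta)$, and (ii) applies. \qed

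\subsection{Proof of Theorem \ref{thm-exact}}
The upper bounds in (i) follow from Theorem \ref{thm-oracle}. For the lower bounds we use the notation introduced before Lemma \ref{lem-geom}.

\emph{Step 1: a subfamily of $\mathcal P(\tau)$.} For $b,\phi\in\R^{p-1}$, let
\[
X_r=(Wb+\xi,\ W),\qquad \theta_r=(0,\phi),\qquad y_r=W\phi+\eps .
\]
Put $M=N_r-p+1$, $G=\tau\sqrt{N_r(M-4)}$ and $\lambda=\min\{1,G/\sigma\}$. Let $\cD_f$ consist of $N_f$ copies of the point with covariate $\sqrt{\lambda/N_f}\,(1,0,\dots,0)$ and response $G/\sqrt{\lambda N_f}$. It adds $\lambda\theta_1^2-2G\theta_1$ and a constant to the training loss.

Let $\hat b$ and $\hat\phi$ be the coefficients of the regressions of $Wb+\xi$ and $y_r$ on $W$. Minimizing first over the last $p-1$ coordinates gives
\[
\trt=(k_r,\hat\phi-k_r\hat b),\quad \tp=(k_p,\hat\phi-k_p\hat b),\quad
k_r=\frac{\bar\xi^\top\eps}{\|\bar\xi\|^2},\quad k_p-k_r=\frac{G-\lambda k_r}{\|\bar\xi\|^2+\lambda}.
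\]
Here $\|\bar\xi\|^2\sim\chi^2_M$ and $k_r\mid\bar\xi\sim N(0,\sigma^2/\|\bar\xi\|^2)$. Thus
\[
N_r\E\hat\tau^2=\E(k_p-k_r)^2\|\bar\xi\|^2\le\frac{G^2}{M-2}+\frac{\lambda^2\sigma^2}{(M-2)(M-4)}\le N_r\tau^2,
\]
and every $(b,\phi)$ gives a member of $\mathcal P(\tau)$.

\emph{Step 2: a diffuse prior.} Let $(b,\phi)\sim N(0,\ell I)$. Let $b',\phi'$ be the coefficients of the same two regressions on the subsample. Then $(b',\phi')-(b,\phi)$ is a function of $(W,\xi,\eps)$. Let $\mathbb Q$ be the law under which $(b',\phi')\sim N(0,\ell I)$ is independent of $(W,\xi,\eps)$, with $(b,\phi)$ defined by subtracting that function. By dominated convergence, the total variation distance between $\mathbb Q$ and the true joint law tends to zero as $\ell\to\infty$. Choose $\ell$ so that it is at most $1/N_r$. Steps 3 and 4 are under $\mathbb Q$.

\emph{Step 3: two reflections that fix $O$.} Let $\mathcal H_0$ be generated by $W,b',\phi',P_1\xi,P_1\eps$ and the Gram matrix of $(P_2\xi,P_2\eps)$. Then $k_r$, $k_p$ and $\|\bar\xi\|$ are $\mathcal H_0$-measurable. So is the subsample, which is determined by $\tilde W$, its regression coefficients and its residuals. Put
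\[
z=P_2(\eps-k_p\xi),\qquad \zeta=P_2\xi-\frac{z^\top P_2\xi}{\|z\|^2}z,
\]
and let $\mathcal H$ be generated by $\mathcal H_0$ and $z$. We have
\[
W\hat b=Wb'-\Gamma P_2\xi,\qquad W(\hat\phi-k_p\hat b)=W(\phi'-k_pb')-\Gamma z .
\]
Hence $O$ and $W\hat b+\Gamma\zeta$ are $\mathcal H$-measurable.

Given $\mathcal H_0$, the pair $(z,\zeta)$ is the image of an orthogonal pair of fixed lengths under a uniform orthogonal transformation of $\mathcal R_2$. The vector $P_W\eps$ is centered Gaussian and conditionally independent of this pair. So, given $\mathcal H$, the four pairs $(\pm\zeta,\pm P_W\eps)$ have the same law.

Let $\hat\theta$ be an estimator with first coordinate $\hat\theta_1$. For an $\mathcal H$-measurable vector $v\in\mathrm{col}(W)$, the formulas above give
\begin{align*}
X_r(\hat\theta-\trt)&=(\hat\theta_1-k_r)\bar\xi+v-(\hat\theta_1-k_p)\Gamma\zeta,\\
X_r(\hat\theta-\theta_r)&=\hat\theta_1\bar\xi+v-(\hat\theta_1-k_p)\Gamma\zeta+P_W\eps .
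\end{align*}
In each line the first term is orthogonal to the others. Average the squared norms over the four signs, drop $\|v\|^2$, and minimize over $\hat\theta_1$. The two averages are at least
\begin{equation}\label{eq-avg}
(k_p-k_r)^2D\qquad\text{and}\qquad\|P_W\eps\|^2+k_p^2D,\qquad\text{where } D=\big(\|\bar\xi\|^{-2}+\|\Gamma\zeta\|^{-2}\big)^{-1}.
\end{equation}

\emph{Step 4: evaluation.} Write $\approx$ for equality up to a factor $1+o_P(1)$. We have $\|\bar\xi\|^2\approx M$ and $k_r=O_P(\sigma/\sqrt M)$. By the choice of $\lambda$,
\[
(k_p-k_r)^2\approx N_r\tau^2/M,\qquad\sigma^2+k_p^2\approx\sigma^2+N_r\tau^2/M .
\]
The Gram matrix of $(P_2\xi,P_2\eps/\sigma)$ is $m(I_2+o_P(1))$, so $\|z\|^2\approx m(\sigma^2+k_p^2)$. The product $\|z\|^2\|\zeta\|^2$ is the Gram determinant of $(P_2\xi,P_2\eps)$, which is $\approx\sigma^2m^2$. Given $W$, the direction of $\zeta$ is uniform in $\mathcal R_2$, so Lemma \ref{lem-geom}(i) gives
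\[
\|\Gamma\zeta\|^2\approx\frac p\nu\|\zeta\|^2\approx\frac{pm}\nu\cdot\frac{\sigma^2}{\sigma^2+N_r\tau^2/M}.
\]
Since $\rho\sim pm/(M\nu)$ and $a_2\sim pm/(N_r\nu)$,
\[
\frac{N_r}{(k_p-k_r)^2D}\approx\frac1{\tau^2}\Big(1+\frac{M\nu}{pm}\Big)+\frac{N_r\nu}{pm\sigma^2}\approx\frac1{H(\tau^2)} .
\]
Also $\|P_W\eps\|^2\approx\sigma^2p$ and $k_r^2D\le k_r^2\|\bar\xi\|^2=o_P(\sigma^2p)$. The two quantities in \eqref{eq-avg} are therefore $\approx N_rH(\tau^2)$ and $\approx\sigma^2p+N_rH(\tau^2)$.

Let $T$ be a fixed fraction, less than one, of either deterministic value. If four nonnegative numbers have average at least $T$, so do their truncations at $4T$. The corresponding squared norm, truncated at $4T$, thus has $\mathbb Q$-mean at least $(1-o(1))T$. Passing to the true joint law changes this mean by at most $4T/N_r$. Dividing by $N_r$ and letting the fraction tend to one proves (i).

\emph{Step 5: proof of (ii).} By definition, $\E\|\tp-\trt\|_r^2\le\tau^2$. The identity in \eqref{eq-stein} with $\varphi=1$ gives $\E e_0^\top S\hat\Delta\ge0$. Hence
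\[
\E\|\tp-\theta_r\|_r^2=\E\|e_0-\hat\Delta\|_r^2\le\sigma^2p/N_r+\tau^2 .
\]
For the lower bounds, both minimax risks are nonincreasing in $n$. Increase $n$ so that $\nu\to\infty$ and $\nu=o(\min\{p,N_r-p\})$. Then (i) applies, with $a_1\to1$ and $a_2\to\infty$. Since $\tau=O(\sigma)$, we get $H(\tau^2)=(1+o(1))\tau^2$. \qed

\end{document}
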